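# Multiscale Nearest Neighbors Boosting over Rough Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nearest neighbors boosting algorithms such as UNN and GNNB come with convergence rates on the training sample. We ask whether leveraging examples also lets a nearest neighbor rule learn from fewer examples, and prove that it does. Our algorithm, MNNB, is a variant of GNNB that tapers votes with rank and divides $k$ by a large constant after each Newton-Raphson round. It sees observations only through neighbor ranks. Suppose that $m$ observations are drawn on a compact $d$-dimensional manifold with a smooth nondegenerate dissimilarity, that their density is positive and $\beta$-Hölder (merely continuous if $\beta=0$), and that the optimal classifier is $s$-Hölder. For a family of proper scoring rules that includes the square, logistic and Matsushita losses, suitably stopped MNNB estimates the posterior, away from any boundary, with the minimax squared error $O(m^{-2s/(2s+d)})$ for every $s<\beta+(d+1)/2$. In contrast, in Euclidean dimension $d\ge2$ and for $\beta>0$, local votes with fixed rank weights of bounded $\ell_1$ norm cannot beat the worst-case rate of smoothness $\beta+1$, even with negative weights and a linear posterior. For smooth posteriors and fixed $\beta$, the error exponent of boosting thus exceeds $1/2$ in every dimension, while that of these weighted votes is $O(1/d)$.

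## 1 INTRODUCTION

A nearest neighbors (NN) rule predicts by a vote among the examples closest to the query. There are two classical ways to refine this vote. One weights the voters by their rank [4], [5], [6]. The other gives each example its own leveraging coefficient and learns the coefficients by boosting. UNN [2] does so by exact line search. GNNB, due to Nock, Bel Haj Ali, D'Ambrosio, Nielsen and Barlaud [1], uses Newton-Raphson steps on a proper scoring rule.

The statistical theory of rank weights is well developed. For smooth problems in dimension $d$, nonnegative weights reach a squared error of order $m^{-4/(d+4)}$. Negative weights do better, provided that the density of the observations is smooth as well as the posterior [5], [6]. The theory of leveraging is of another kind. It gives rates on the training sample under weak learning assumptions [1], [2], [3], and a consistency statement without a rate [1]. To our knowledge, leveraging has not been shown to achieve a statistical rate that rank weights cannot.

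In this paper, we prove such a separation. It appears when the density is rough. The neighbors of a query then lie more on one side of it than on the other, which biases the vote even if the posterior is linear. Weights that depend only on rank cannot tell which side is favored. Boosting detects the resulting error in its residuals, and a later round with a smaller $k$ can remove it. Our algorithm, MNNB for "Multiscale Nearest Neighbors Boosting", repeats this correction over $O(\log m)$ values of $k$. For a positive $\beta$-Hölder density on a compact manifold, we obtain two results.

- With a smooth nondegenerate dissimilarity, and away from the boundary, MNNB attains the minimax rate for every smoothness $s<\beta+(d+1)/2$, with no logarithmic loss (Theorem 1). No weak learning assumption is needed. The algorithm uses neither coordinates nor numerical distances, and the dissimilarity need not be a metric.
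- In Euclidean dimension $d\ge 2$ and for $\beta>0$, every local rule with fixed, $\ell_1$-bounded rank weights saturates at smoothness $\beta+1$ (Theorem 2).

The gap of $(d-1)/2$ derivatives has a geometric cause. The rank of an example is the mass of a ball, and the curvature of spheres makes this mass much smoother in $L^2$ than the density itself.

Section 2 gives definitions and Section 3 presents MNNB. Section 4 states and proves its properties. Section 5 compares them with earlier work and lists their limits, and Section 6 concludes.

## 2 DEFINITIONS

### 2.1 General setting

The sample $\mathcal S=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from a distribution $P$ on $\mathcal O\times\{-1,1\}$, whose marginal on $\mathcal O$ is $\mu$. The empirical versions are $P_m$ and $\mu_m$. We write $\bar y=(1+y)/2$, and $\eta(x)=\mathbb E[\bar y\mid x]$ is the posterior. Multilabel problems are handled one class at a time.

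The domain $\mathcal O$ is a compact connected smooth Riemannian manifold of dimension $d$, possibly with boundary. Its distance is written $|x-z|$, its balls $B(x,r)$, and its volume is normalized to one. Errors are measured on a compact set $\mathcal O_0$ that does not meet the boundary. If there is no boundary, we may take $\mathcal O_0=\mathcal O$.

Neighbors are defined by a continuous dissimilarity $\rho$, which is $C^\infty$ near the diagonal and satisfies, for some positive constants,

$$c|x-z|^2\le\rho(x,z)\le C|x-z|^2. \tag{1}$$

Examples are the squared geodesic distance, the squared ambient distance on an embedded manifold, and Bregman divergences with a smooth generator whose Hessian is positive definite. The learner only sees the labels and the ranks

$$R(x,j)=\big|\{i:\rho(x,x_i)\le\rho(x,x_j)\}\big|.$$

### 2.2 Proper scoring rules

As in [1], scoring rules enter through balanced convex losses. We assume that the loss $\psi$ is $C^\infty$, that $\psi(-v)=\psi(v)+c_\psi v$ for some $c_\psi>0$, and that $\psi''$ is positive and non-increasing on $[0,\infty)$. The square loss $(1-v)^2$, the logistic loss $\log_2(1+e^{-v})$ and Matsushita's loss $\sqrt{1+v^2}-v$ all qualify.

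The link $\sigma(v)=1+\psi'(v)/c_\psi$ is increasing, concave on $[0,\infty)$, and satisfies $\sigma(-v)=1-\sigma(v)$. The conditional risk at $x$ is minimal when $\sigma(v)=\eta(x)$. Moreover,

$$-y\psi'(yv)=c_\psi(\bar y-\sigma(v)),\qquad \psi''(yv)=c_\psi\sigma'(v). \tag{2}$$

### 2.3 Regularity

For $s>0$, the Hölder space $C^s$ consists of the functions with $\lceil s\rceil-1$ bounded derivatives, the last of which are Hölder of order $s-\lceil s\rceil+1$. The $C^0$ norm is the supremum norm. Fix $\beta\ge0$, $s>0$ and $M\ge2$. Our Regularity Assumption is the following.

**RA** (i) $\mu$ has a density $p\ge1/M$ with $\|p\|_{C^\beta}\le M$. If $\beta=0$, then $p$ also has a prescribed modulus of continuity. (ii) $\eta=\sigma(f)$ with $\|f\|_{C^s}\le M$.

Unless stated otherwise, the constants $c,C>0$ may depend on the objects fixed in this section and on the parameters $\chi,b$ below. They never depend on $m$, on the round $t$, or on the choice of $P$ under RA.

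## 3 MULTISCALE BOOSTING FOR NN RULES

Fix a non-increasing $C^\infty$ taper $\chi$ that is constant on $(-\infty,1/2]$, vanishes on $[1,\infty)$, and has $\int_0^1\chi=1$. At scale $k$, example $j$ provides the weak classifier $x\mapsto y_j\chi(R(x,j)/k)$, which abstains unless $j$ is among the $k$ nearest neighbors of $x$.

---

**Algorithm 1:** MNNB$(\mathcal S,\psi,b,T)$

Let $\hat H_0=0$. For $t=0,1,\dots,T-1$:

**[I.1]** Let $k_t=m/(b^t\ln m)$, and $w_i=-\psi'(y_i\hat H_t(x_i))$ for all $i$.

**[I.2]** For all $j$, let
$$\alpha_{tj}=\frac1{k_t}\cdot\frac{\sum_i\chi(R(x_i,j)/k_t)\,w_iy_iy_j}{\sum_i\chi(R(x_i,j)/k_t)\,\psi''(y_i\hat H_t(x_i))}.$$

**[I.3]** Let $\hat H_{t+1}(x)=\hat H_t(x)+\sum_j\alpha_{tj}\,y_j\,\chi(R(x,j)/k_t)$.

**Output:** $\hat H_T$, and the posterior $\hat\eta_T=\sigma(\hat H_T)$ clipped to $[0,1]$.

---

We only run rounds with $k_t\ge2$. Almost surely $R(x_j,j)=1$, so the denominators are positive. The output is a sum of leveraged $k$-NN rules over several values of $k$.

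Step [I.2] is the Newton-Raphson update of [1, eq. (17)] on the inverse neighborhood of $j$, with learning rate $1/k_t$. MNNB differs from GNNB in four ways:

- $k$ decreases from one round to the next;
- votes are tapered;
- all examples are leveraged in parallel, as in [14];
- the second derivative is kept rather than replaced by its maximum.

## 4 PROPERTIES OF MNNB

### 4.1 MNNB averages local Newton-Raphson steps

Let $\kappa_t=k_t/m$ and $h_t=\kappa_t^{1/d}$. For a classifier $H$, define

$$W_t(x,z)=\frac1{\kappa_t}\,\chi\!\left(\frac{\mu\{\rho(x,\cdot)\le\rho(x,z)\}}{\kappa_t}\right), \tag{3}$$

$$a(z)=\frac{\int W_t(x,z)\,(\bar y-\sigma(H(x)))\,dP(x,y)}{\int W_t(x,z)\,\sigma'(H(x))\,d\mu(x)}, \tag{4}$$

$$\Gamma_tH(x)=H(x)+\int W_t(x,z)\,a(z)\,d\mu(z). \tag{5}$$

Let $\hat W_t,\hat a,\hat\Gamma_t$ be the same objects for $P_m$. By (2), MNNB computes $\hat H_{t+1}=\hat\Gamma_t\hat H_t$. We compare it with the *population recursion* $H_0=0$, $H_{t+1}=\Gamma_tH_t$. Fix a compact neighborhood $\mathcal O_1$ of $\mathcal O_0$ that does not meet the boundary.

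**Lemma 1:** Under RA, for $m$ large and all $t,x,z$,

$$\frac{c}{\kappa_t}\mathbf 1[|x-z|\le ch_t]\le W_t(x,z)\le\frac C{\kappa_t}\mathbf 1[|x-z|\le Ch_t]. \tag{6}$$

For $x\in\mathcal O_1$, we have $\int W_t(x,z)\,d\mu(z)=1$, and $W_t$ is locally Lipschitz in both variables with constant $C/(\kappa_th_t)$.

**Proof:** The bounds (6) follow from (1) and $\mu(B(x,r))\asymp r^d$. In a chart, Taylor's formula gives

$$\rho(x,z)=(z-x)^\top G(x,z)(z-x), \tag{7}$$

with $G$ smooth and $G(x,x)$ positive definite. Near the diagonal, $\sqrt\rho$ is therefore Lipschitz, and it increases at rate at least $c$ along rays from $x$. Polar coordinates give, for small $0\le r<r'$,

$$\mu\{r<\sqrt{\rho(x,\cdot)}\le r'\}\le C\,r'^{\,d-1}(r'-r). \tag{8}$$

Thus, when $|x-z|\le Ch_t$, moving $x$ or $z$ by $u\le h_t$ changes the mass in (3) by at most $Ch_t^{d-1}u$. This is the Lipschitz bound. By (8), that mass is also uniformly distributed near zero when $z\sim\mu$, so the integral equals $\int_0^1\chi=1$. ∎

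### 4.2 MNNB attains the minimax rate

We now state our main result.

**Theorem 1:** There exists $b_0=b_0(d,\chi,\psi,M)$ with the following property. Fix $b\ge b_0$ and

$$0<s<\beta+\frac{d+1}2,$$

and let $T$ be the first integer with $k_T\le m^{2s/(2s+d)}$. Then for $m$ large and every $P$ satisfying RA,

$$\mathbb E\int_{\mathcal O_0}(\hat\eta_T-\eta)^2\,d\mu\le C\,m^{-2s/(2s+d)}. \tag{9}$$

When $\mathcal O_0$ has non-empty interior, this is the minimax rate, even for estimators that know the coordinates and the density [19], [20].

**Proof:** We first reduce the population recursion to a nearly homogeneous problem on a torus. Lemmata 2 to 4 bound its bias, and Lemma 5 bounds the sampling error. We take $b_0\ge2^d$ throughout, and set $\lambda_t=b^{-t/d}$.

*Local models.* A *$\delta$-model* is the population recursion on a flat torus of fixed large side, with measure $p(x)\,dx$, levels $\kappa_t=\lambda_t^d$, dissimilarity (7) and posterior $\sigma(f)$. Here $dx$ is Lebesgue measure, $p$ is bounded in $C^\beta$, $G$ is bounded in every $C^n$, and for some constant $|\theta|\le M$,

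$$\|p-1\|_\infty+\|G-I\|_{C^2}+\|f-\theta\|_\infty\le\delta. \tag{10}$$

For small $\delta$, Lemma 1 holds in a $\delta$-model with $h_t=\lambda_t$, and with constants that depend only on $d$ and $\chi$.

Fix $x_0\in\mathcal O_1$. Take a chart from a finite atlas and change it affinely so that $x_0=0$ and $G(0,0)=I$. Let $p^\circ$ be the density in this chart, and let $h=(\kappa_0/p^\circ(0))^{1/d}\asymp h_0$. Dilate space by $1/h$, divide $\rho$ by $h^2$, and divide $\mu$ and all the $\kappa_t$ by $\kappa_0$. This leaves the recursion unchanged. Its data become $p^\circ(hx)/p^\circ(0)$, $G(hx,hz)$ and $f(hx)$.

By (6), round $t$ only involves points within distance $C\lambda_t$, and $\sum_t\lambda_t\le2$. So all the $H_t$ on the unit ball depend only on the data in a ball of fixed radius. Outside that ball, we interpolate the data to $1$, $I$ and $\theta=f(x_0)$ with a fixed smooth cutoff, and we periodize. The result is a $\delta$-model with the same iterates on the unit ball. Since $h_0\to0$, we have $\delta\to0$ as $m\to\infty$, uniformly in $x_0$ and $P$. Separating the Taylor polynomial of $f(hx)$ from its remainder shows that, in this model,

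$$f=f_1+f_2,\qquad f_1\text{ bounded in every }C^n,\qquad \|f_2\|_{C^s}\le Ch^s. \tag{11}$$

In Lemmata 2 to 4, $\|\cdot\|$ is the $L^2$ norm and $L^2_N$ is the Sobolev space of order $N$. We also use the rescaled norm

$$\|g\|_{N,\lambda}=\|(1+\lambda^2|\xi|^2)^{N/2}\,\hat g(\xi)\|,$$

where $\hat g$ is the Fourier transform. The first of these Lemmata shows that a leveraged vote is smooth, however rough its coefficients are.

**Lemma 2:** Let $0<N<\beta+(d+1)/2$. In a $\delta$-model with $\delta$ small enough, the operator $\mathcal W_tg(x)=\int W_t(x,z)g(z)\,dz$ satisfies $\|\mathcal W_tg\|_{N,\lambda_t}\le C\|g\|$.

**Proof:** We use two classical results.

(F1) Let $A(x,w)$ be smooth and compactly supported in $\mathbb R^d\times\mathbb R^d$. Let $\rho$ be real and smooth, with $|\det\partial_x\partial_w\rho|\ge c$ on the support of $A$. Then $g\mapsto\int e^{-i\tau\rho(x,w)}A(x,w)g(w)\,dw$ has norm at most $C|\tau|^{-d/2}$ on $L^2$. The constant is uniform when $A$ and $\rho$ range over bounded subsets of $C^\infty$, with supports of bounded diameter [15], [16, Ch. IX].

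(F2) Let $\Phi$ be smooth with $\Phi(0)=0$, and let $N>0$. Then $v\mapsto\Phi\circ v$ maps bounded subsets of $L^2_N\cap L^\infty$ to bounded subsets of $L^2_N$ [17, Theorem 2.87].

Dilating by $1/\lambda_t$ preserves the bounds on $p$ and $G$. It reduces the claim to $\lambda_t=1$ on a larger torus, whose size affects none of the constants below. We then have

$$W(x,z)=\chi\big(F(x,\rho(x,z))\big),\qquad F(x,r)=\int\mathbf 1[\rho(x,w)\le r]\,p(w)\,dw.$$

Fix $0<r_1<r_2$ such that $F\le1/2$ for $r\le2r_1$ and $F\ge1$ for $r\ge r_2/2$. Let $B$ be a unit ball. We choose three cutoffs:

- $\zeta(x)$ is smooth, equals $1$ on $B$, and is supported in the doubled ball;
- $\omega(r)$ is smooth, equals $1$ on $[r_1,r_2]$, and is supported in $[r_1/2,2r_2]$;
- $\upsilon$ is the product of $\mathbf 1_{[0,\infty)}$ and a smooth compactly supported function equal to $1$ on $[0,r_2]$.

On $B\times[r_1,r_2]$ we have $F=F_0+F_1$, where, with $\rho=\rho(x,w)$,

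$$F_0=\zeta(x)\omega(r)\int(1-\omega(\rho))\mathbf 1[\rho\le r_1]\,p\,dw,\qquad F_1=\zeta(x)\int\upsilon(r-\rho)\,\omega(\rho)\,p\,dw.$$

Both functions are bounded and compactly supported. All derivatives of $F_0$ are bounded, because $(1-\omega)\mathbf 1_{(-\infty,r_1]}$ is smooth. The Fourier transform of $F_1$ in $r$ is $\hat\upsilon(\tau)I_\tau(x)$, where $|\hat\upsilon(\tau)|\le C/(1+|\tau|)$ and

$$I_\tau(x)=\zeta(x)\int e^{-i\tau\rho(x,w)}\,\omega(\rho(x,w))\,p(w)\,dw.$$

We claim that for every real $n\ge0$,

$$\|I_\tau\|_{L^2_n}\le C_n(1+|\tau|)^{\,n-d/2-\beta}. \tag{12}$$

Bounded $\tau$ is immediate, and Sobolev norms are log-convex in $n$. So we may assume that $|\tau|\ge1$ and that $n$ is an integer. Each derivative in $x$ costs at most a factor $|\tau|$ and changes only the smooth amplitude. It thus suffices to treat $n=0$, for any smooth amplitude with the same support. On this support, (10) gives $|\nabla_w\rho|\ge c$ and $\partial_x\partial_w\rho=-2I+O(\delta)$.

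If $\beta=0$, the claim is (F1). Otherwise, let $l=\lceil\beta\rceil$, and mollify $p$ at scale $1/|\tau|$ with a kernel whose moments of orders $1$ to $l$ vanish. This gives $p=p_1+p_2$ with

$$\|p_1\|_{C^l}\le C|\tau|^{l-\beta},\qquad\|p_2\|_\infty\le C|\tau|^{-\beta}.$$

We apply (F1) to $p_2$ directly. For $p_1$, we integrate by parts $l$ times in $w$, which gains $|\tau|^{-l}$, and apply (F1) to the derivatives of $p_1$. This proves (12). By Plancherel's theorem,

$$\|F_1\|^2_{L^2_N(\mathbb R^{d+1})}\le C\int(1+|\tau|)^{2N-d-2\beta-2}\,d\tau,$$

which is finite because $N<\beta+(d+1)/2$.

By (F2), $\chi(F_0+F_1)-\chi(0)$ is bounded in $L^2_N(\mathbb R^{d+1})$. Where $r_1\le\rho\le r_2$, the map $(x,z)\mapsto(x,\rho(x,z))$ is a submersion, with uniform bounds. Composition with it preserves local $L^2_N$ bounds: this follows from the chain rule and the coarea formula for integer orders, and from interpolation otherwise. Moreover, $W$ is constant where $\rho\le2r_1$, and zero where $\rho\ge r_2/2$.

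Hence $\zeta_B(x)W(x,z)$ is bounded in $L^2_N(\mathbb R^{2d})$, for any smooth $\zeta_B$ supported in $B$ with bounded derivatives. The Cauchy-Schwarz inequality in $z$ gives

$$\|\zeta_B\,\mathcal Wg\|_{L^2_N}\le C\|g\|_{L^2(B')},$$

where $B'$ is a ball of fixed radius concentric with $B$. Finally, let the $\zeta_B$ form a partition of unity with bounded overlap. Then $\|u\|^2_{L^2_N}\le C\sum_B\|\zeta_Bu\|^2_{L^2_N}$, again by interpolation from integer orders. Summing over $B$ proves the Lemma. ∎

The next Lemma controls the nonlinearity of the loss.

**Lemma 3:** Let $b\ge b_0(d,\chi,\psi,M)$. For every $\varepsilon>0$, there are $t_0$ and $\delta_0>0$ such that every $\delta$-model with $\delta\le\delta_0$ satisfies

$$\|H_t\|_\infty\le M+1\ \text{ for all }t,\qquad\|H_t-\theta\|_\infty\le\varepsilon\ \text{ for all }t\ge t_0.$$

**Proof:** Let $\mathcal N(v)=v+(\sigma(\theta)-\sigma(v))/\sigma'(v)$ be the scalar Newton-Raphson map, and let $v_0=0$, $v_{t+1}=\mathcal N(v_t)$. Since $\sigma'$ is even and non-increasing on $[0,\infty)$, the $v_t$ stay between $0$ and $\theta$. They satisfy $|v_t-\theta|\le Mq^t$, with $q=1-\sigma'(M)/\sigma'(0)<1$.

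Suppose that $\|H_t\|_\infty\le M+1$. By (4) and (5), $H_{t+1}(x)-H_t(x)$ is an average of ratios. Each ratio divides an average of $\sigma(f)-\sigma(H_t)$ by an average of $\sigma'(H_t)$, both over points of $B(x,C\lambda_t)$. Therefore

$$|H_{t+1}(x)-\mathcal N(H_t(x))|\le C\big(\mathrm{osc}_{B(x,C\lambda_t)}H_t+\delta\big), \tag{13}$$

where osc denotes oscillation. Taylor's formula gives $|\mathcal N(v)-\theta|\le C|v-\theta|^2$ for $|v|\le M+1$.

Put $D_t=\|H_t-\theta\|_\infty$ and $L_t=\lambda_t\,\mathrm{Lip}(H_t)$. The function $a$ in (4) is bounded by $C(D_t+\delta)$. From (13) and the Lipschitz bound of Lemma 1, we obtain

$$D_{t+1}\le C_1(D_t^2+L_t+\delta),\qquad L_{t+1}\le b^{-1/d}\big(L_t+C_1(D_t+\delta)\big), \tag{14}$$

where $C_1\ge1$ depends only on $d,\chi,\psi,M$. Take $b_0\ge(9C_1^2)^d$. We may assume that $\varepsilon\le1/(3C_1)$ and $\delta\le\varepsilon/(3C_1)$. Then (14) preserves the box $\{D\le\varepsilon,\ L\le\varepsilon/(3C_1)\}$, inside which $\|H_t\|_\infty\le M+1$.

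It remains to enter the box. For each fixed $t$, induction on (13) shows that $\|H_t-v_t\|_\infty\to0$ as $\delta\to0$, uniformly over models. Up to terms that vanish with $\delta$, we thus have

$$D_t\le Mq^t,\qquad L_t\le C_1M\sum_{u<t}b^{-(t-u)/d}q^u.$$

Both bounds tend to zero as $t\to\infty$. We choose $t_0$ large, and then $\delta_0$ small. ∎

We can now show that later rounds remove the bias created by earlier ones.

**Lemma 4:** Let $s<N'<\beta+(d+1)/2$ and $b\ge b_0$. In a $\delta$-model that satisfies (11), with $\delta$ small enough, we have for all $T$

$$\|H_T-f\|\le Cu_T,\qquad u_T=\lambda_T^{N'}+h^s\lambda_T^s.$$

**Proof:** Fix $N$ with $N'<N<\beta+(d+1)/2$. Let $V$ be the volume of the unit ball, and let

$$K_t(u)=\lambda_t^{-d}\chi(V|u|^d/\lambda_t^d).$$

This is the kernel (3) for $p=1$ and $G=I$. It is a smooth, even, compactly supported probability density. Put $e_t=H_t-f$ and $A_te=e-K_t*K_t*e$, and define $g_t$ by

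$$e_{t+1}=A_te_t+g_t. \tag{15}$$

We bound $g_t$ in two norms. Write $\sigma(H_t)-\sigma(f)=J_te_t$, with $J_t=\int_0^1\sigma'(f+\tau e_t)\,d\tau$. Denoting by $\mathcal W_t^*$ the adjoint of $\mathcal W_t$, we have

$$g_t=\mathcal W_t(pa)+K_t*K_t*e_t,\qquad a=-\frac{\mathcal W_t^*(pJ_te_t)}{\mathcal W_t^*(p\,\sigma'(H_t))}.$$

By (6) and Lemma 3, $\mathcal W_t$ is bounded on $L^2$ and the denominator is bounded below. So $\|a\|\le C\|e_t\|$, and Lemma 2 gives

$$\|g_t\|_{N,\lambda_t}\le C\|e_t\|\quad\text{for all }t. \tag{16}$$

Next, let $\varepsilon>0$, take $t_0$ and $\delta_0$ from Lemma 3, and let $\delta\le\min(\delta_0,\varepsilon)$. The mass in (3) equals $V|x-z|^d(1+O(\delta))$. Therefore

$$|W_t(x,z)-K_t(x-z)|\le C\delta\lambda_t^{-d}\,\mathbf 1[|x-z|\le C\lambda_t].$$

Thus $\mathcal W_t$ and $\mathcal W_t^*$ are within $C\delta$ of convolution by $K_t$, as operators on $L^2$ and on $L^\infty$. For $t\ge t_0$, both $pJ_t$ and the denominator of $a$ equal $\sigma'(\theta)+O(\varepsilon)$ uniformly. It follows that $\|pa+K_t*e_t\|\le C\varepsilon\|e_t\|$, and so

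$$\|g_t\|\le C\varepsilon\|e_t\|\quad\text{for }t\ge t_0. \tag{17}$$

The constants in (16) and (17) do not depend on $\varepsilon$.

The Fourier multiplier of $A_t$ lies in $[0,1]$ and is at most $C\lambda_t^2|\xi|^2$. Consider a product $A_{T-1}\cdots A_u$ with at least $\lceil N/2\rceil$ factors. Using the $\lceil N/2\rceil$ factors of largest index, we see that its multiplier is at most $C\min\{1,(\lambda_T|\xi|)^N\}$. Hence

$$\|A_{T-1}\cdots A_{t+1}g\|\le\min\big\{\|g\|,\ C(\lambda_T/\lambda_t)^N\|g\|_{N,\lambda_t}\big\}. \tag{18}$$

This also holds for shorter products, since $\lambda_T/\lambda_t\ge c$ in that case. The frequencies $|\xi|\asymp2^j$ of $f_2$ have $L^2$ norm at most $Ch^s2^{-js}$. Summing over $j$ and using $N>s$, the same multiplier bound gives

$$\|A_{T-1}\cdots A_0f\|\le C(\lambda_T^N+h^s\lambda_T^s)\le Cu_T.$$

We now iterate (15) from $e_0=-f$. By (16) and (18), the terms $g_t$ with $t<t_0$ contribute at most $C(t_0)\lambda_T^N$. For the other terms, we use (16) to (18) and $u_t\le(\lambda_t/\lambda_T)^{N'}u_T$. This yields

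$$\frac{\|e_T\|}{u_T}\le C(t_0)+\Big(\max_{t<T}\frac{\|e_t\|}{u_t}\Big)\cdot C\sum_{n\ge1}\min\{\varepsilon,b^{-nN/d}\}\,b^{nN'/d}.$$

Since $N'<N$, the series tends to zero with $\varepsilon$, by dominated convergence. We fix $\varepsilon$ so that the factor multiplying the maximum is at most $1/2$. Induction on $T$ ends the proof. ∎

We return to $\mathcal O$, with $T$ as in the Theorem. We have $h\lambda_T\asymp h_T$ and $\lambda_T=h_T(\ln m)^{1/d}$. Since $h_T\asymp m^{-1/(2s+d)}$ and $N'>s$, it follows that $u_T\le Ch_T^s$. The set $\mathcal O_0$ is covered by the unit balls of $O(1/\kappa_0)$ local models, and each model divides $\mu$ by $\kappa_0$. Lemmata 3 and 4 therefore give, for $m$ large,

$$\sup_t\sup_{\mathcal O_1}|H_t|\le M+1,\qquad\int_{\mathcal O_0}(H_T-f)^2\,d\mu\le Ch_T^{2s}. \tag{19}$$

The last Lemma accounts for the sample, which every round reuses.

**Lemma 5:** For $b\ge b_0$, $m$ large and every $x_0\in\mathcal O_0$,
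$$\mathbb E\min\{1,|\hat H_T(x_0)-H_T(x_0)|^2\}\le C/k_T.$$

**Proof:** Let $\Omega$ be the event that

$$\kappa_t\le\mu_m(B(x,C_2h_t))\le C_3\kappa_t\quad\text{for all }x\in\mathcal O\text{ and }t<T.$$

For suitable $C_2$ and $C_3$, Chernoff bounds on $h_t$-nets give $\Pr(\Omega^c)\le CTme^{-ck_T}=o(1/k_T)$. On $\Omega$, the kernel $\hat W_t$ satisfies the upper bound in (6). Also $\int\hat W_t(x,z)\,d\mu_m(z)\le1$, because $\chi$ is non-increasing.

*One round.* Let $B_t=B(x_0,C_4h_t)$, with $C_4$ large, and let $a$ be given by (4) for $H=H_t$. Consider the following functions of $(x',y')$, indexed by $x,z\in B_t$:

$$\kappa_t^{-1}\mathbf 1[\rho(x,x')\le\rho(x,z)],\qquad W_t(x,x')\,a(x'),$$
$$W_t(x',z)\,(\bar y'-\sigma(H_t(x'))),\qquad W_t(x',z)\,\sigma'(H_t(x')).$$

They do not depend on the sample. Let $Z_t$ be the supremum of $|\int g\,d(P_m-P)|$ over all these functions $g$.

By (6) and (19), they have an envelope $E=C\kappa_t^{-1}\mathbf 1_{B(x_0,Ch_t)}$, with $\|E\|_{L^2(P)}^2\asymp1/\kappa_t$. For each $\varepsilon\in(0,1)$, they are covered by $(C/\varepsilon)^C$ brackets of size $\varepsilon\|E\|_{L^2(P)}$. To see this, discretize $x$ and $z$ at mesh $c\varepsilon^2h_t$, and use (8) for the first family and the Lipschitz bound of Lemma 1 for the others. For a class with such bracketing numbers, the second moment of the supremum is at most $C\|E\|^2_{L^2(P)}/m$ [18, Theorems 2.14.2 and 2.14.5]. Thus

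$$\mathbb EZ_t^2\le C/k_t. \tag{20}$$

We work on $\Omega$ from now on. The first family gives $|\hat W_t-W_t|\le CZ_t/\kappa_t$ on $B_t\times B_t$. Take $H=H_t$ in both (4) and its empirical version, at a sample point $z\in B(x_0,C_4h_t/2)$. Their numerators differ by at most $CZ_t$, and so do their denominators. The population denominator is at least $c$. The value $\hat a(z)$ is bounded, being the ratio of a weighted average of $\bar y-\sigma(H_t)$ to a weighted average of $\sigma'(H_t)$. Hence $|\hat a(z)-a(z)|\le CZ_t$. With the second family, we obtain

$$|\hat\Gamma_tH_t-\Gamma_tH_t|\le CZ_t\quad\text{on }B(x_0,C_4h_t/4). \tag{21}$$

*Propagation.* The same description of $\hat a$ as a ratio of averages gives a constant $\Lambda=\Lambda(\psi,M)\ge1$ such that

$$|\hat\Gamma_tH(x)-\hat\Gamma_tH'(x)|\le\Lambda\sup_{B(x,C_5h_t)}|H-H'|,$$

whenever $|H|$ and $|H'|$ are at most $M+2$ on this ball. Take $C_4\ge8C_5$. Let $\Delta_t$ be the supremum of $|\hat H_t-H_t|$ over the closed ball of center $x_0$ and radius $C_5\sum_{t\le u<T}h_u$, which is at most $2C_5h_t$. By (19) and (21),

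$$\Delta_{t+1}\le\Lambda\Delta_t+CZ_t\quad\text{as long as }\Delta_t\le1.$$

Put $U=C\sum_{t<T}\Lambda^{T-1-t}Z_t$. If $U\le1$, induction gives $\Delta_t\le U$ for all $t\le T$. So $\min\{1,\Delta_T\}\le U$ on $\Omega$. Finally, take $b_0\ge4\Lambda^2$. By (20) and Minkowski's inequality,

$$(\mathbb EU^2)^{1/2}\le Ck_T^{-1/2}\sum_{n\ge1}(\Lambda/\sqrt b)^n\le Ck_T^{-1/2}.$$

This proves the Lemma. ∎

Since $\sigma$ is Lipschitz and $\hat\eta_T,\eta\in[0,1]$, we have

$$|\hat\eta_T-\eta|\le C\min\{1,|\hat H_T-H_T|\}+C|H_T-f|.$$

Lemma 5 and (19) bound the left-hand side of (9) by $C(1/k_T+h_T^{2s})$. Both terms are of order $m^{-2s/(2s+d)}$, and Theorem 1 follows. ∎

### 4.3 MNNB adapts to the smoothness

Only the stopping time depends on $s$, and it can be chosen from the data.

**Corollary 1:** Under the assumptions of Theorem 1, suppose that $\mathcal O$ has no boundary. Run MNNB on half of the sample for as long as $k_t\ge2$. Let $\hat\eta$ be the iterate with the least squared error on the other half. Then $\hat\eta$ satisfies (9) with $\mathcal O_0=\mathcal O$. The expected classification error of $\mathrm{sign}(2\hat\eta-1)$ exceeds the Bayes risk by at most $Cm^{-s/(2s+d)}$.

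**Proof:** There are $n=O(\log m)$ candidates, all with values in $[0,1]$. By the hold-out inequality [21, Theorem 7.1], the expected squared error of the selected one is at most twice that of the best, plus $C(1+\ln n)/m$. Theorem 1 bounds the best. The excess classification error is at most $2\int|\hat\eta-\eta|\,d\mu$, and the Cauchy-Schwarz inequality concludes. ∎

### 4.4 MNNB outperforms weighted nearest neighbors

Let $\bar y_{(i)}(x)$ be the label of the $i$-th nearest neighbor of $x$. A *weighted NN rule* is $\tilde\eta(x)=\sum_iv_i\bar y_{(i)}(x)$, where the $v_i$ are deterministic real numbers that may depend on $m$. Put $\kappa_*=3^{-d}/2$. We require the rule to be local and its weights to have bounded $\ell_1$ norm:

$$v_i=0\ \text{ for }i>\kappa_*m/2,\qquad\sum_i|v_i|\le Q. \tag{22}$$

**Theorem 2:** Let $d\ge2$ and $\beta,s,Q>0$. Let $\mathcal O$ and $\mathcal O_0$ be the balls of $\mathbb R^d$ centered at $0$ with radii $3$ and $1$, with Euclidean neighbors. For $m$ large and every weighted NN rule satisfying (22), there is a distribution that satisfies RA, has a linear posterior, and gives

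$$\mathbb E\int_{\mathcal O_0}(\tilde\eta-\eta)^2\,d\mu\ge c\,m^{-2(\beta+1)/(2(\beta+1)+d)}.$$

The constant $c$ may depend on $Q$. The same bound holds if $\tilde\eta$ is clipped to $[0,1]$.

**Proof:** In this proof, $x_1$ and $u_1$ denote first coordinates. Take $\eta(x)=1/2+c_0x_1$, with $c_0>0$ so small that RA(ii) holds and $\eta\in[1/4,3/4]$. Clipping only acts when the error is at least $1/4$, and the error is always at most $Q+1$. So clipping changes the risk by at most a constant factor, and we ignore it.

Let $\mathcal R$ be the supremum of the risk over the densities allowed by RA(i). Conditioning on the observations gives $\sum_iv_i^2\le C\mathcal R$.

*The mean of the rule.* The mass of the ball around $x$ that reaches its $i$-th neighbor has the Beta$(i,m-i+1)$ density $\pi_i$. Put $w=\sum_iv_i\pi_i$. Then $\int|w|\le Q$. Since $\sum_i\pi_i=m$, the Cauchy-Schwarz inequality gives $\int w^2\le m\sum_iv_i^2\le Cm\mathcal R$. By (22) and a Chernoff bound,

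$$\mathbb E\tilde\eta(x)=\int_0^{\kappa_*}w(\kappa)\,S_x(\kappa)\,d\kappa+O(e^{-cm}), \tag{23}$$

where $S_x(\kappa)$ is the $p$-weighted mean of $\eta$ on the sphere around $x$ that encloses mass $\kappa$. If $p\ge1/2$ and $x\in\mathcal O_0$, all these spheres lie in $B(0,2)$.

Let $j(\tau)$ be the mean of $\cos(\tau u_1)$ over the unit sphere. This normalized Bessel function satisfies $|j|\le1$ and $(\tau^{d-1}j')'=-\tau^{d-1}j$. Since $d\ge2$, it also satisfies

$$|j|+|j'|+|j''|\le C(1+\tau)^{-1/2}. \tag{24}$$

Define
$$g(\nu)=\int_0^{\kappa_*}w(\kappa)\,j(3\nu\kappa^{1/d})\,d\kappa.$$

This is the Fourier transform of a radial function whose squared $L^2$ norm is at most $C\int w^2$. By Plancherel's theorem, $\int_0^\infty g(\nu)^2\nu^{d-1}\,d\nu\le Cm\mathcal R$.

*A bad frequency.* For $p=1$, (23) reads $\mathbb E\tilde\eta=g(0)\eta+O(e^{-cm})$. So we may assume $g(0)\ge3/4$, as otherwise $\mathcal R\ge c$. Let $\nu_*=C(m\mathcal R)^{1/d}$, with $C$ large. The Plancherel bound forces $g\le1/4$ somewhere on $[0,\nu_*]$, and so $\int_0^{\nu_*}|g'|\ge1/2$. Hence some $\nu\in(0,\nu_*]$ satisfies

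$$|g'(\nu)|\ge\frac1{4\sqrt{\nu\nu_*}}. \tag{25}$$

*A bad density.* Let $\zeta\ge0$ be a fixed smooth function with integral one that vanishes on $B(0,2)$. For a phase $\varphi$, put

$$p(x)=1+A\big(\cos(\nu x_1+\varphi)-\gamma\zeta(x)\big),\qquad A=c_1\sqrt{\nu/\nu_*}\,(1+\nu_*)^{-\beta},$$

where $\gamma\in[-1,1]$ makes the total mass equal to one. For $c_1$ small, $p\ge1/2$ and RA(i) holds.

Fix $x\in\mathcal O_0$, and put $\alpha=A\cos(\nu x_1+\varphi)$ and $\alpha'=A\sin(\nu x_1+\varphi)$. For $|u|\le1$,

$$p(x+u)=1+\alpha\cos(\nu u_1)-\alpha'\sin(\nu u_1).$$

The radius $r$ that encloses mass $\kappa$ solves $3^{-d}d\int_0^rt^{d-1}(1+\alpha j(\nu t))\,dt=\kappa$. It depends on $\alpha$ but not on $\alpha'$. Writing $\tau=\nu r$, the differential equation for $j$ gives

$$\frac{\partial\tau}{\partial\alpha}=\frac{j'(\tau)}{1+\alpha j(\tau)}.$$

Averaging over the sphere gives

$$S_x(\kappa)=\eta(x)+c_0\alpha'\,Y_\alpha(\kappa),\qquad Y_\alpha(\kappa)=\frac1\nu\cdot\frac{\tau j'(\tau)}{1+\alpha j(\tau)}.$$

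In the derivative of $\nu Y_\alpha$ with respect to $\alpha$, each factor $\tau$ multiplies at least two of $j,j',j''$. By (24), $|\partial_\alpha Y_\alpha|\le C/\nu$. Also $\int_0^{\kappa_*}wY_0=g'(\nu)$. For $c_1$ small, (25) therefore yields

$$\Big|\int_0^{\kappa_*}wY_\alpha\Big|\ge|g'(\nu)|-\frac{CQA}\nu\ge\frac1{8\sqrt{\nu\nu_*}}.$$

By (23), the bias at $x$ is

$$(g(0)-1)\,\eta(x)+c_0\alpha'\int_0^{\kappa_*}wY_\alpha+O(e^{-cm}).$$

We average its square over a uniform phase. The pairs $(\alpha,\alpha')$ and $(\alpha,-\alpha')$ are equally likely, so the cross term of the first two summands vanishes. Integrating over $x$, we get

$$\mathcal R+Ce^{-cm}\ge\frac{cA^2}{\nu\nu_*}\ge c(1+\nu_*)^{-2(\beta+1)}.$$

Substituting $\nu_*=C(m\mathcal R)^{1/d}$ gives the Theorem. ∎

## 5 DISCUSSION

Theorems 1 and 2 separate boosting from weighted voting by a power of $m$ whenever $d\ge2$, $\beta>0$ and $s>\beta+1$. For example, take $d=20$, a Lipschitz density and $s=11$. The squared error of MNNB is $O(m^{-11/21})$, while every rule satisfying (22) has worst-case error of order at least $m^{-1/6}$. More generally, when $s>d/2$, MNNB has squared error $o(m^{-1/2})$ even if the density is merely continuous. Theorem 2 also shows that, for rules satisfying (22), assumptions on the smoothness of the density such as those of [5], [6] cannot be dropped.

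Several ingredients of our proof have earlier sources.

- Bühlmann and Yu [7] showed that boosting raises the order of a smoothing spline. Park, Lee and Ha [8] did so for kernel smoothers under a smooth design density. Cornillon, Hengartner and Matzner-Løber [9] observed that iterating the plain $k$-NN smoother can be unstable.
- Fitting residuals at decreasing scales goes back at least to Floater and Iske [10], and underlies Laplacian pyramids [11]. In approximation theory, such schemes are known to converge faster than their single-scale versions [12], [13]. The decay of the products of the $A_t$ in (18) is an instance.
- The exponent $(d+1)/2$ is the classical decay rate of the Fourier transform of a ball. The same effect of curvature drives Falconer's work on distance sets [22].

What we add is that this smoothing applies to neighbor ranks. The error that a rough density creates at one scale is therefore smooth enough to be removed at the following scales.

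The rate (9) is attainable by other means when more information is available. Local polynomials are insensitive to the smoothness of the design [23], including on manifolds [24], but they need coordinates. The known minimax guarantees for regression on graph Laplacian eigenvectors assume $s-1$ derivatives of the density [25], which matches the threshold of Theorem 2. MNNB goes beyond that threshold with ranks alone, by a rule that remains a linear vote of examples.

Our results have several limits. Theorem 1 concerns MNNB, and says nothing about GNNB with a fixed $k$ and untapered votes. It requires a positive continuous density, and excludes a neighborhood of the boundary. Its constants, including $b_0$, depend on the dimension and may be large. We do not know whether MNNB remains optimal beyond $s=\beta+(d+1)/2$. Theorem 2 does not cover weights that depend on the query or on the data. Finally, once the neighbor lists are known, training costs $O(m^2/\ln m)$ operations, and we have not evaluated the algorithm experimentally.

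## 6 CONCLUSION

Boosting can improve the statistical rate of a nearest neighbor rule. On a compact manifold with a smooth nondegenerate dissimilarity and a positive $\beta$-Hölder density, Newton-Raphson leveraging with tapered votes and decreasing $k$ is minimax optimal, away from the boundary, for every smoothness below $\beta+(d+1)/2$. In Euclidean dimension $d\ge2$ and for $\beta>0$, local votes with fixed, $\ell_1$-bounded rank weights stop at $\beta+1$. It remains open whether this gain survives at boundaries and for discontinuous densities.
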